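# Non-Rectangular Robust MDPs Can Be Easier Than Rectangular Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust Markov decision processes (RMDPs) in which one unknown kernel acts on several policies, or on several memory states of one policy. The basic example is safe policy improvement: showing that a new policy beats a baseline in every plausible environment. This problem is NP-hard even for rectangular uncertainty. We show that it becomes tractable for the non-rectangular $L_2$ ball of Kumar et al. For this ball, and for every Schatten-norm ball of valid kernels, any fixed number of policies can be compared exactly in polynomial time. The same holds for evaluating a policy with a fixed amount of memory. In contrast, two policies already make the problem strongly NP-hard for every entrywise $L_p$ ball with $p\neq2$, and for the rectangular hull of the $L_2$ ball. Finally, when the radius is smaller by a further polynomial factor, we solve optimal safe improvement in polynomial time for every discount factor. At the same radius, the rectangular problem remains NP-hard.

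## 1 Introduction

Robust MDPs protect a decision maker against errors in the transition kernel. Most of the theory assumes rectangular uncertainty, which permits dynamic programming [3, 4, 5]. Coupling the errors of different states is usually regarded as a trade: the model becomes more realistic, and computation becomes harder.

Kumar et al. [1] asked how much of this price must be paid. They considered a single $L_p$ ball around the whole nominal kernel, and showed that the worst kernel for a stationary policy is a rank-one perturbation. Their evaluation method needs a non-convex norm maximization, which they treat for $p=2$ by a spectral heuristic. The conference version [2] gives a polynomial algorithm for $p=1$.

We show that for an important group of problems the trade is reversed. Suppose that we want to compare a policy with a baseline, or to evaluate a policy with memory. The same transition row then enters several value functions, and rectangularity no longer separates the adversary's choices. Petrik, Chow and Ghavamzadeh [6] proved that robust comparison and optimal safe improvement are NP-hard for rectangular sets, and asked which uncertainty sets make them tractable.

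The key observation is that a rotation-invariant ball sees $m$ value functions only through two $m\times m$ Gram matrices. The adversary's problem thus involves a fixed number of quadratic forms, however large the MDP is.

**Contributions.**

- We give an exact polynomial-time algorithm for any fixed number of policies or memory states, over the $L_2$ ball and all Schatten balls (Theorem 3.2).
- We show that $p=2$ is the only entrywise exponent with this property unless P = NP, and that passing to the rectangular hull destroys it (Theorem 4.1).
- Under the stronger radius condition (3), we prove strong duality for safe improvement over the $L_2$ ball and solve the problem in polynomial time (Theorem 5.1).

| Uncertainty set | Two policies, or one bit of memory | Optimal safe improvement under (3) |
|---|---|---|
| Rectangular $L_p$, $1<p\le\infty$ | NP-hard | NP-hard |
| Non-rectangular $L_p$, $p<\infty$, $p\ne2$ | NP-hard | not treated |
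| **Non-rectangular $L_2$** | **polynomial** | **polynomial** |

### 1.1 Related Work

**Non-Rectangular Robust MDPs.** Evaluation over a general polytope is NP-hard [5]. Suilen and Pérez [8] recently proved it $\forall\mathbb R$-complete, both for stationary policies and for finite-state controllers. Kitamura et al. [9] give counterexamples to subgradient dominance for general uncertainty sets. The algorithms of [1, 2] evaluate one stationary policy.

**Policy Comparison.** The tractable case identified in [6] assumes that the baseline's transitions are known exactly. Engelen et al. [7] prove further hardness results for robust regret, including $\forall\mathbb R$-hardness of comparison over polytopes. We know of no earlier exact polynomial algorithm for comparison over a full-dimensional uncertainty set.

**Tools from Other Areas.** Low-rank perturbations of minimum norm are classical in robust control [13]. Polynomial algorithms for a fixed number of quadratic forms are due to Barvinok [11] and to Grigoriev and Pasechnik [10]. Bienstock [12] used this approach for trust-region problems. The hidden convexity of a smooth problem on a small ball is Polyak's principle [14]. It needs a gradient bounded away from zero, which fails here as the policy approaches the baseline. Our reductions use the hardness of matrix norms [17, 18] and of cubic forms [15, 16]. We prove the versions that we need.

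## 2 Preliminary

An MDP has $S$ states, $A$ actions, a kernel $P\in\mathbb R^{SA\times S}$, rewards $R$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. For a stationary policy $\pi$, let $H^\pi$ average over actions. Put
$$P^\pi=H^\pi P,\qquad D^\pi_P=(I-\gamma P^\pi)^{-1},\qquad v^\pi_P=D^\pi_PH^\pi R,\qquad J^\pi_P=\mu^\top v^\pi_P .$$
We write $\Pi=\mathbf 1\mathbf 1^\top/S$ and $\bar v=(I-\Pi)v$. The norm $\|\cdot\|_p$ is entrywise, and $1/p+1/q=1$. The Schatten norm $\|\cdot\|_{[r]}$ is the $L_r$ norm of the singular values. All exponents are fixed, and are rational or infinite.

The non-rectangular ball of [1] and its rectangular hull are
$$\mathcal U_p=\{\hat P+\Delta:\Delta\mathbf 1=0,\ \|\Delta\|_p\le\beta\},$$
$$\mathcal U^{\mathtt{sa}}_p=\{\hat P+\Delta:\Delta\mathbf 1=0,\ \|\Delta_{sa}\|_p\le\beta\ \text{ for all } s,a\}.$$
They coincide for $p=\infty$. **As in [1], we assume throughout that every member of the uncertainty set is a valid kernel.** The adversary chooses one kernel for the whole run.

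Inputs are rational and written in binary. We call a quantity *strongly NP-hard* if approximating it within additive error $\epsilon$ is NP-hard when $1/\epsilon$ is written in unary.

**Policies with Memory.** A controller has memory states $1,\dots,m$. In state $s$ with memory $i$, it draws an action $a$ and a next memory $j$ with probability $\pi(a,j|s,i)$. Rewards may also depend on $i$. The value matrix $V_P\in\mathbb R^{S\times m}$ is the unique solution of
$$V=R^\pi+\gamma\mathcal H(PV),\qquad \mathcal H(Y)_{si}=\sum_{a,j}\pi(a,j|s,i)\,Y_{(s,a),j},$$
where $R^\pi$ is the expected immediate reward. For $c\in\mathbb Q^m$, we consider
$$\min_{P\in\mathcal U}\ \mu^\top V_P\,c. \tag{1}$$
If $c$ is the initial memory distribution, this is robust policy evaluation. If the memory never changes, the columns of $V_P$ are the values of $m$ stationary policies. Then $c=(1,-1)$ gives the comparison problem $\min_P(J^{\pi_1}_P-J^{\pi_0}_P)$.

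**Safe Improvement.** For a stationary baseline $\pi_0$, the optimal safe improvement [6] is
$$\mathrm{Imp}(\mathcal U)=\sup_\pi\min_{P\in\mathcal U}\big(J^\pi_P-J^{\pi_0}_P\big).$$
We take the supremum over all randomized history-dependent policies.

## 3 Method

We work with the family
$$\mathcal U=\{\hat P+B\Delta C:\ \|\Delta\|_{[r]}\le\beta\}, \tag{2}$$
where $B$ and $C$ are given matrices. The choice $B=I$, $C=I-\Pi$, $r=2$ gives $\mathcal U_2$. Other choices give spectral and nuclear balls, weighted balls, and perturbations expressed through features. In particular, $\hat P$ need not have full support.

### 3.1 Dual Formulation of Robust MDPs

We replace the perturbation $\Delta$ by its effect $Y=\Delta CV$ on the value matrix. For a matrix $Y$ with $m$ columns, let $V(Y)$ be the unique solution of the nominal equation
$$V=R^\pi+\gamma\mathcal H(\hat PV+BY).$$
The map $Y\mapsto V(Y)$ is affine. Hence the entries of the $m\times m$ matrices
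$$F=Y^\top Y,\qquad G=V(Y)^\top C^\top C\,V(Y)$$
are quadratic in $Y$. The next result says that these two matrices decide feasibility.

**Lemma 3.1 (Dual Formulation).** *For the set (2), the matrices $V_P$ with $P\in\mathcal U$ are exactly the matrices $V(Y)$ for which there are $K\in\mathbb R^{m\times m}$ and $\sigma\in\mathbb R^m_+$ satisfying*
$$\operatorname{tr}\big[(KG-I)^\top F(KG-I)\big]=0,\qquad \|\sigma\|_r\le\beta,$$
$$\operatorname{tr}\big[(K^\top FKG)^j\big]=\sum_i\sigma_i^{2j}\qquad(j=1,\dots,m).$$
*Each such value matrix is produced by a perturbation of rank at most $m$.*

### 3.2 Robust Policy Evaluation

These constraints are not convex. However, they involve only $O(m^2)$ quadratic polynomials, so the algorithm of [10] applies.

**Theorem 3.2.** *Given a set (2), a controller with $m$ memory states, and rational $c$ and $t$, one can decide exactly whether (1) is at least $t$ in time $L^{O(m^2)}$, where $L$ is the input length. Hence, for fixed $m$, binary search computes (1) within $\epsilon$ in time polynomial in $L$ and $\log(1/\epsilon)$.*

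Both results are proved in Appendix B. The discount factor is part of the input, and the radius only has to keep the kernels valid. The bound on the memory cannot be dropped.

**Proposition 3.3.** *If $m$ is part of the input, then (1) is strongly NP-hard for $\mathcal U_2$, even with $S=2$.*

## 4 Revealing the Adversary

Lemma 3.1 extends the rank-one adversary of [1] for $p=2$: rank $m$ suffices against $m$ value functions. For $m=1$ it also shows that all Schatten balls with the same $B$, $C$ and $\beta$ give the same robust return, since these norms agree on rank-one matrices.

For the other entrywise balls, a second policy is enough to make the adversary's problem hard.

**Theorem 4.1.** *Fix either*

1. *$\mathcal U=\mathcal U_p$ with $1\le p<\infty$ and $p\neq2$, or*
2. *$\mathcal U=\mathcal U^{\mathtt{sa}}_p$ with $1<p\le\infty$.*

*For two given stationary policies, both*
$$\min_{P\in\mathcal U}\big(J^{\pi_1}_P-J^{\pi_0}_P\big)\qquad\text{and}\qquad\min_{P\in\mathcal U}\tfrac12\big(J^{\pi_1}_P+J^{\pi_0}_P\big)$$
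*are strongly NP-hard. This holds with $\gamma=1/2$, rewards in $[0,1]$, and all kernel entries at least $1/(4S)$. In case 2, $\mathrm{Imp}(\mathcal U)$ is also strongly NP-hard, with three actions and a radius satisfying (3) below.*

The second quantity is the robust return of a policy that tosses one coin and remembers the result. So the polynomial algorithm of [2] for $p=1$ cannot be extended to one bit of memory unless P = NP.

The proof is in Appendix C. For $p>1$, we build two policies whose first-order sensitivities cancel. What remains is an arbitrary bilinear form in the perturbation, and its worst case is a matrix norm.

> **Message to Practitioners.** Enlarging an uncertainty set to make it rectangular does not always simplify computation. When a baseline or memory is involved, it can turn a polynomial problem into an NP-hard one.

## 5 Policy Improvement

We now optimize the policy over $\mathcal U_2$, with rewards in $[0,1]$. Let $\eta>0$ be a given lower bound on all entries of all kernels in the set. We assume
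$$\beta\le\frac{\eta^2}{100\sqrt A}. \tag{3}$$
This condition does not involve the discount factor, the rewards or the baseline.

**Theorem 5.1.** *Assume (3).*

1. *The game with payoff $J^\pi_P-J^{\pi_0}_P$ has a saddle point $(\pi^*,P^*)$ with $\pi^*$ stationary. In particular,*
$$\mathrm{Imp}(\mathcal U_2)=\min_{P\in\mathcal U_2}\max_\pi\big(J^\pi_P-J^{\pi_0}_P\big).$$
2. *A policy whose worst-case improvement is at least $\mathrm{Imp}(\mathcal U_2)-\epsilon$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$. It draws one of polynomially many stationary policies at time zero.*

Let $\mathbb B=\{\Delta:\Delta\mathbf 1=0,\ \|\Delta\|_2\le\beta\}$. Derivatives are taken within the subspace $\Delta\mathbf 1=0$. For $P=\hat P+\Delta$, let $x$ and $x_0$ be the state-action occupancies of $\pi$ and $\pi_0$, normalized to sum to one. Let $v_0$ and $\mathrm{Adv}_0$ be the value and advantage functions of $\pi_0$ under $P$. Then
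$$f_\pi(\Delta):=(1-\gamma)\big(J^\pi_P-J^{\pi_0}_P\big)=\langle x,\mathrm{Adv}_0\rangle.$$
Write $f^*=(1-\gamma)\,\mathrm{Imp}(\mathcal U_2)$. For $t\in\mathbb R$, define
$$\lambda_{\Delta,t}(x)=\frac{7\gamma}{\eta^2\sqrt S}\left(\sum_s\Big|\sum_a x_{sa}\big(\mathrm{Adv}_0(s,a)-t\big)\Big|+\|\bar v_0\|_2\,\|x-x_0\|_1\right).$$
This function is convex and piecewise linear in $x$. The next lemma places it between the curvature and the slope of $f_\pi$, even when both are close to zero.

**Lemma 5.2.** *Assume (3). For every stationary $\pi$, every $\Delta\in\mathbb B$ and every $t$,*
$$\Gamma_\pi:=\sup_{\mathbb B}\|\nabla^2f_\pi\|_{\rm op}\ \le\ \lambda_{\Delta,t}(x)\ \le\ \frac{0.28\,\|\nabla f_\pi(\Delta)\|_2+0.07\,|f_\pi(\Delta)-t|}{\beta}.$$

We can therefore make each $f_\pi$ convex by an amount suited to that policy, and search over policies by linear programming. Over the occupancy polytope of $\hat P+\Delta$, consider
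$$\max_x\ \langle x,\mathrm{Adv}_0\rangle-\tfrac12\big(\beta^2-\|\Delta\|_2^2\big)\,\lambda_{\Delta,t}(x). \tag{4}$$

**Lemma 5.3.** *If $t\le f^*$, the value of (4) is at least $t$ for every $\Delta\in\mathbb B$. Any solution of value at least $t$ yields a stationary policy $\pi$ and an affine function $\ell$ such that $\ell\le f_\pi$ on $\mathbb B$ and $\ell(\Delta)\ge t$.*

**Algorithm 1: Binary Search for Safe Policy Improvement** (accuracy $\delta\le 1$)

1. Set $t_l=0$ and $t_u=1$, and store $\pi_0$.
2. While $t_u-t_l>\delta$, put $t=(t_l+t_u)/2$ and do the following.
   - Run the ellipsoid method on $\mathbb B$. At each center $\Delta_i\in\mathbb B$, solve (4), record $(\pi_i,\ell_i)$, and keep the halfspace $\ell_i\le\ell_i(\Delta_i)$.
   - If some value of (4) is below $t$, end the run and set $t_u=t$.
   - Otherwise, stop when the volume is below that of $(\delta/2)\mathbb B$, or when some $\ell_i$ is constant. Find probabilities $w_i$ maximizing $\min_{\mathbb B}\sum_iw_i\ell_i$ within $\delta$. Store this mixture of the $\pi_i$ and set $t_l=t$.
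3. Return the stored policy.

The proofs are in Appendix D.

## 6 Discussion

Rectangularity lets the adversary's problem be solved one state at a time. Rotation invariance reduces it to a few Gram matrices. The second mechanism continues to work when several value functions share a kernel, and among the entrywise balls only $L_2$ remains tractable in that setting.

These are complexity results. We ran no experiments, and the algebraic procedure behind Theorem 3.2 is unlikely to be practical as it stands.

**Future Work.** We leave open the complexity of $\mathrm{Imp}(\mathcal U_2)$ between condition (3) and the largest valid radius. Our algorithms also do not cover larger balls truncated by the simplex. Finally, a stationary optimum exists under (3), while Algorithm 1 returns a mixture. It would be useful to compute the stationary policy directly.

## Appendix A: Helper Results

**Proposition A.1** ([10, Theorem 1.2 and Corollary 1.6]). *Let $Q_1,\dots,Q_k\in\mathbb Z[X_1,\dots,X_n]$ have degree at most 2, and let $\phi$ be an integer polynomial of degree $d$ in $k$ variables. Whether $\phi(Q(X))=0$ has a real solution can be decided in $(dn)^{O(k)}$ arithmetic operations. The integers involved have bit length at most $(dn)^{O(k)}$ times that of the input.*

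**Proposition A.2** ([15]). *Let a graph have edge set $\mathcal E$, adjacency matrix $\mathsf A$, clique number $\omega$ and independence number $\alpha$. Over probability vectors $y$,*
$$\max_y\sum_{\{i,j\}\in\mathcal E}y_iy_j=\tfrac12(1-1/\omega),\qquad \min_y\ y^\top(I+\mathsf A)y=1/\alpha.$$

Following [16], take one variable for each vertex and each edge, and put $h(t)=\sum_{\{i,j\}\in\mathcal E}t_it_jt_{ij}$. Maximizing first over the edge variables and then using Proposition A.2 gives
$$h^*:=\max_{\|t\|_2=1}h(t)=\sqrt{\tfrac2{27}(1-1/\omega)}. \tag{5}$$

**Lemma A.3.** *For rational $M\in[-1,1]^{n\times n}$, the following are strongly NP-hard:*

- *$\|M\|_{\infty\to q}$, for $1\le q<\infty$;*
- *$\|M\|_{p\to q}$, for conjugate exponents with $1<p<\infty$ and $p\ne2$.*

*Proof.* Padding, scaling and rounding let us use any matrix with polynomially bounded, efficiently computable entries. We may assume that the input graphs are large.

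*The norm $\infty\to q$.* For the signed edge-vertex incidence matrix of a graph, $\|M\|_{\infty\to q}^q=2^q\,\mathrm{maxcut}$.

*The case $p>2$.* Let $M=I+\varepsilon\mathcal L$, where $\mathcal L$ is the Laplacian of a graph on $n$ vertices and $\varepsilon=n^{-4}$. Since $M\succeq0$,
$$n^{2/p}\|M\|_{p\to q}=\max\{z^\top Mz:\|z\|_p^p\le n\}.$$
There is $c_p>0$ such that $y^p-1-\frac p2(y^2-1)\ge c_p(y-1)^2$ for all $y\ge0$. Indeed, the left side is positive except for a nondegenerate zero at $1$, and grows faster than $y^2$. For feasible $z$ and $e=\|z-\operatorname{sign}z\|_2$, it follows that
$$\|z\|_2^2\le n-(2c_p/p)e^2,\qquad z^\top\mathcal Lz\le4\,\mathrm{maxcut}+2n^{3/2}e.$$
Sign vectors are feasible. So the maximum equals $n+4\varepsilon\,\mathrm{maxcut}+O(\varepsilon^2n^3)$, which determines the maximum cut.

*The case $p<2$.* Here $q>2$. Since $\|UU^\top\|_{p\to q}=\|U\|_{2\to q}^2$, it suffices to encode (5) in a $2\to q$ norm. Let $n$ be the number of variables of $h$, and let $k\ge q+7$ be a constant chosen below.

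Take $n^5$ unbiased, $k$-wise independent signs on a sample space of size $n^{O(k)}$ [19]. Split them into $n$ groups of $n^4$, and let $\xi_i$ be $n^{-2}$ times the sum of group $i$. For a unit vector $t$, put $X=\langle t,\xi\rangle$. The first $k$ moments of $X$ are within $O_k(n^{-4})$ of those of a standard Gaussian $g$.

Let $\varepsilon=n^{-8}$, and reweight the sample space by $1+\varepsilon h(\xi)\in[1-1/n,1+1/n]$. This defines a probability $\mathbb P'$ with
$$\mathbb E'X=0,\qquad\mathbb E'X^2=1,\qquad\mathbb E'X^3=6\varepsilon h(t),\qquad\mathbb E'X^4=3+O(n^{-4}).$$
Give $U$ the row $\mathbb P'(\xi)^{1/q}\,(1,\ \xi^\top/\sqrt{q-1})$ for each outcome $\xi$. Then $\|U\|_{2\to q}^q$ is the supremum, over $s$, $r$ and unit $t$, of
$$\varrho=\frac{\mathbb E'|s+rX|^q}{(s^2+(q-1)r^2)^{q/2}}.$$

Put $c=q(q-1)(q-2)$. For $s=1$ and $|r|\le1$, Taylor expansion gives
$$\varrho=1+c\big(\varepsilon h(t)r^3-r^4/4\big)+O(n^{-4}r^4+|r|^5).$$
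The constants depend only on $q$, because the remainder of $|1+y|^q$ after degree four is $O(|y|^5+|y|^{\max(5,q)})$. Choose $r_0=r_0(q)$ so that the error is at most $cr^4/8$ for $|r|\le r_0$ and large $n$. In this range, $\varrho>1$ forces $|r|\le8\varepsilon$. The main term is largest at $r=3\varepsilon h(t)$. So the supremum over $|r|\le r_0|s|$ is
$$1+\tfrac{27}4c\,\varepsilon^4\big((h^*)^4+O(n^{-4})\big). \tag{6}$$

It remains to show that $\varrho\le1$ on the compact set where $s^2+(q-1)r^2=1$ and $|r|\ge r_0|s|$. We use the usual proof of Gaussian hypercontractivity. For $\psi(u)=\mathbb E|s+\sqrt u\,g|^q$ and $u>0$, the heat equation and strict Jensen inequality give
$$\psi'=\tfrac{q(q-1)}2\,\mathbb E|s+\sqrt u\,g|^{q-2}<\tfrac{q(q-1)}2\,\psi^{1-2/q}.$$
Thus $(\psi^{2/q})'<q-1$. By compactness, $\mathbb E|s+rg|^q\le1-2\delta$ on our set, for some $\delta=\delta(q)>0$.

For a large enough constant $k$ and all large $n$, we then have $\mathbb E|s+rX|^q\le1-\delta$ uniformly on this set. Otherwise some sequence of counterexamples would converge to $g$ in every moment. It would then converge in distribution with uniformly integrable $q$-th powers, a contradiction. Reweighting costs at most a factor $1+1/n$, so $\varrho\le1$ there.

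Hence $\|U\|^q_{2\to q}$ equals (6). Different clique numbers give values of $(h^*)^4$ that differ by $\Omega(n^{-2})$, so inverse-polynomial accuracy determines $\omega$. ∎

## Appendix B: Dual Formulation and Robust Policy Evaluation

**Proof of Lemma 3.1.** Given a feasible $(Y,K,\sigma)$, put $V=V(Y)$, $X=CV$ and $\Delta=YKX^\top$. The first constraint says $\|Y(KG-I)\|_2^2=0$, that is, $\Delta X=Y$.

The nonzero eigenvalues of $\Delta^\top\Delta=XK^\top FKX^\top$ are those of $K^\top FKG$. By Newton's identities, the eigenvalues of this last matrix are $\sigma_1^2,\dots,\sigma_m^2$. Thus $\|\Delta\|_{[r]}\le\beta$, and $\Delta$ has rank at most $m$. For $P=\hat P+B\Delta C$ we have $PV=\hat PV+BY$, so $V=V_P$.

Conversely, let $P=\hat P+B\Delta C$ with $\|\Delta\|_{[r]}\le\beta$. Put $X=CV_P$ and $Y=\Delta X$, so that $V(Y)=V_P$. Let $K$ be the pseudoinverse of $G=X^\top X$. Then $YKG=Y$. Moreover, $YKX^\top=\Delta(XKX^\top)$, and $XKX^\top$ is an orthogonal projection. Multiplying by a projection does not increase a Schatten norm. We take $\sigma$ to be the singular values of $YKX^\top$, padded with zeros to length $m$. ∎

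**Proof of Theorem 3.2.** Gaussian elimination computes the affine map $V(Y)$ in polynomial time. We turn the inequalities into equations.

- For $r=a/b$, substitute $\sigma_i=\beta\rho_i^{2b}$ and impose $\sum_i\rho_i^{2a}+z^2=1$.
- For $r=\infty$, substitute $\sigma_i=\beta\rho_i^2$ and impose $\rho_i^2+z_i^2=1$ for each $i$.
- Express $\mu^\top V(Y)c<t$ as $z_0^2\big(t-\mu^\top V(Y)c\big)=1$.

By Lemma 3.1, the value (1) is below $t$ exactly when these equations and the trace equations have a common real solution.

The sum of the squared residuals is a polynomial of degree $O(m)$ in the entries of $F$, $G$, $K$, $\rho$, the slack variables, and $\mu^\top V(Y)c$. These are $O(m^2)$ polynomials of degree at most two in the unknowns. Clear denominators and apply Proposition A.1. ∎

**Proof of Proposition 3.3.** Take states $\pm1$, uniform nominal rows and $\beta=1/2$. There is one action for each variable of $h$, and there are $N$ reset actions.

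The controller picks a uniformly random monomial of $h$. For each of its three variables in turn, it plays a uniformly random reset action, plays the variable's action, and records the resulting state. It then collects the product of the three recorded signs as its only reward.

After a reset, the state is uniform up to $O(N^{-1/2})$, whatever the past. Put $t_a=\sum_s\Delta(+1|s,a)$. Then the return is $\gamma^6h(t)/|\mathcal E|+O(N^{-1/2})$. As $\Delta$ varies, $t$ ranges over the Euclidean ball of radius $\beta$. For polynomially large $N$, the robust return therefore determines (5). ∎

## Appendix C: NP-Hardness

### C.1 Two Policies with Prescribed Sensitivities

Let $\gamma=1/2$, let $\mu$ be uniform, and let $\beta\le1/(8S)$. For $l\in\{0,1\}$, we are given $\theta_l\in[0,1]^S$, $v_l\in[-2,2]^S$ and a matrix $W_l$. We require $\theta_0<1$ entrywise, and
$$W_l\mathbf 1=0,\qquad W_l^2=0,\qquad W_l(s,s')\ge-\frac{1-\theta_l(s)}{4S}. \tag{7}$$

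Each state has one *shared* action, and $N$ *private* actions for each policy. Policy $\pi_l$ plays the shared action with probability $\theta_l(s)$. Otherwise it plays one of its private actions uniformly.

Shared rows of the nominal kernel are uniform. Private rows of $\pi_l$ equal $\mathbf 1^\top/S+2W_l(s,\cdot)/(1-\theta_l(s))$, or are uniform if $\theta_l(s)=1$. All entries are at least $1/(2S)$, and $\hat P^{\pi_l}=\Pi+2W_l$.

Put $r_l=(I-\frac12\hat P^{\pi_l})v_l$. The shared action and the private actions of $\pi_1$ have reward $r_1(s)$. The private actions of $\pi_0$ have reward $(r_0(s)-\theta_0(s)r_1(s))/(1-\theta_0(s))$. An action that neither policy uses at $s$ instead has reward $-10$. The nominal value of $\pi_l$ is then $v_l$.

Let $Z\in\mathbb R^{S\times S}$ be the perturbation of the shared rows. Put $\Theta_l=\operatorname{diag}\theta_l$ and $x_l=\Theta_l(I+W_l)^\top\mathbf 1$.

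**Lemma C.1.** *Suppose that $P\in\mathcal U_p$ and $N\ge\beta^{-2p}$, or that the private rows are unperturbed and $\|Z\|_\infty\le\beta$. Then*
$$S\,J^{\pi_l}_P=\mathbf 1^\top v_l+x_l^\top Zv_l+\tfrac12x_l^\top Z(I+W_l)\Theta_lZv_l+O(S^4\beta^3).$$

*Proof.* We have $I-\frac12\hat P^{\pi_l}=(I-W_l)(I-\Pi/2)$, whose inverse is $D=(I+\Pi)(I+W_l)$. With $E=(P-\hat P)^{\pi_l}$,
$$J^{\pi_l}_P=\sum_{k\ge0}\mu^\top(\tfrac12DE)^kv_l.$$
The matrix $D/2$ is stochastic, and the absolute row sums of $E$ are at most $S\beta$. So the terms with $k\ge3$ total $O(S^3\beta^3)$.

In the first case, every entry of $E-\Theta_lZ$ has absolute value at most $\beta N^{-1/p}\le\beta^3$, by Hölder's inequality. In the second case it is zero. Now use $\mathbf 1^\top D=2\,\mathbf 1^\top(I+W_l)$ and $ED=E(I+W_l)$. ∎

Replacing $v_0$ by $-v_0$ negates $J^{\pi_0}_P$ for every $P$. So hardness for the difference implies hardness for the sum. All rewards below are polynomially bounded, and an affine rescaling puts them in $[0,1]$.

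Both constructions contain states $1,\dots,n$, states $1^\pm,\dots,n^\pm$, and a state $\bot$. Given $M\in[-1,1]^{n\times n}$, they use
$$W_1=\nu\sum_{j,i}M_{ji}(e_{j^+}-e_{j^-})(e_i-e_\bot)^\top,\qquad\nu=\frac1{4Sn}. \tag{8}$$
This matrix has zero column sums. It satisfies (7) when $\theta_1(j^\pm)=0$ for all $j$.

### C.2 The Sets $\mathcal U_p$ with $1<p<\infty$ and $p\ne2$

Add a set $\mathcal O$ of $T$ states, let $\mathcal X=\{1,\dots,n\}\cup\mathcal O$, and add further states until $S=10|\mathcal X|$. Fix $v\in\{\pm1\}^S$ with zero sum, and $\zeta\in(0,1]$. Set
$$v_1=v,\qquad v_0=v-\mathbf 1,\qquad\theta_1=\mathbf 1_{\mathcal X},\qquad\theta_0=\frac{\mathbf 1_{\mathcal X}}{1+\zeta},\qquad W_0=\mathbf 1w^\top.$$
Here $w$ equals $\zeta/S$ on $\mathcal X$ and $-\zeta/(9S)$ elsewhere. Condition (7) holds, $x_0=x_1=\mathbf 1_{\mathcal X}$, and $ZW_0=0$. The first-order terms of the two policies are therefore equal.

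Put
$$a_j=\sum_{s\in\mathcal O}(Z_{sj^+}-Z_{sj^-}),\qquad b_i=(Zv)_i,$$
so that $|b_i|\le S^{1/q}\beta$. Lemma C.1 gives
$$S\big(J^{\pi_1}_P-J^{\pi_0}_P\big)=S+\tfrac\nu2\big[a^\top Mb+O(n^3S^{1/q}\beta^2)\big]+O(\zeta S^3\beta^2+S^4\beta^3). \tag{9}$$
The error inside the brackets accounts for the rows $1,\dots,n$, which were left out of $a$. The term containing $\zeta$ comes from $\Theta_1-\Theta_0$.

By Hölder's inequality,
$$\|a\|_p\le(2T)^{1/q}\|Z_{\mathcal O}\|_p,\qquad\|b\|_p\le S^{1/q}\|Z_{\{1,\dots,n\}}\|_p,$$
where subscripts select rows. For any $a$ and $b$, equality is attained with zero row sums: give each row in $\mathcal O$ the value $\sum_ja_j(e_{j^+}-e_{j^-})^\top/(2T)$, and give row $i$ the value $b_iv^\top/S$. It is optimal to split the budget equally, so
$$\min a^\top Mb=-(2TS)^{1/q}\,4^{-1/p}\,\beta^2\,\|M\|_{p\to q}.$$

Given a target accuracy $\epsilon$, choose $T$ with $n^3T^{-1/q}\ll\epsilon$. Next choose $\zeta$ and $\beta$ with $\zeta S^3+S^4\beta\ll\nu\epsilon$. Finally take $N=\lceil\beta^{-2p}\rceil$. The numbers $T$, $1/\zeta$, $1/\beta$ and $N$ are polynomial in $n/\epsilon$. So an inverse-polynomial approximation to the minimum of (9) gives $\|M\|_{p\to q}$ within $\epsilon$, and Lemma A.3 applies.

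### C.3 The Sets $\mathcal U^{\mathtt{sa}}_p$ with $1<p\le\infty$

Use the same instance with $N=1$. Let $k=S^{-1/p}v$. Shift the center of each private row of $\pi_1$ by $\beta k^\top$, and that of each private row of $\pi_0$ by $-\beta k^\top$. For $P$ in the resulting rectangular set, let $P'$ be obtained by resetting all private rows to their unshifted values. Then $P'$ also belongs to the set.

The vector $y=v^{\pi_1}_P$ satisfies $\|y-v\|_\infty=O(S\beta)$. Also, $k$ is the gradient of $\|\cdot\|_q$ at $v$. So on a private row of $\pi_1$,
$$(P'-P)_{sa}\,y\le\beta\big(\|y\|_q-k^\top y\big)=O\big(\beta S\|y-v\|_\infty^2\big)=O(S^3\beta^3).$$
Since $v^{\pi_1}_{P'}-y=\gamma D^{\pi_1}_{P'}(P'-P)^{\pi_1}y$, we get $J^{\pi_1}_{P'}\le J^{\pi_1}_P+O(S^3\beta^3)$. The same argument with $y=v^{\pi_0}_P+\mathbf 1$ gives $J^{\pi_0}_{P'}\ge J^{\pi_0}_P-O(S^3\beta^3)$.

Up to the error already present in (9), we may thus minimize over the kernels $P'$, to which (9) applies. The constraints are now $\|a\|_p\le2^{1/q}T\beta$ and $\|b\|_\infty\le S^{1/q}\beta$. Hence
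$$\min a^\top Mb=-(2S)^{1/q}\,T\beta^2\,\|M\|_{\infty\to q},$$
and we conclude as before. We can take $\beta$ small enough for (3) to hold with $\eta=1/(4S)$.

It remains to treat $\mathrm{Imp}$. The policy $\pi_1$ is deterministic. Under the unshifted kernel, $(I-\frac12\hat P^{\pi_0})(v_1-v_0)=\mathbf 1/2$. Wherever $\pi_0$ uses the shared action, so does $\pi_1$. So, relative to $\pi_1$, the private action of $\pi_0$ has advantage at most $-1/2$. The same holds for unused actions.

Throughout the uncertainty set, advantages change by only $O(S\beta)$. Thus $\pi_1$ is optimal for every kernel, and $\mathrm{Imp}(\mathcal U^{\mathtt{sa}}_p)=\min_P(J^{\pi_1}_P-J^{\pi_0}_P)$.

### C.4 The Set $\mathcal U_1$

Take a graph on $n$ vertices and $S=3n+1$. With $t_i=\frac14+\frac i{4n}$, define the rational unit vectors
$$u_i=(u_{i1},u_{i0})=\Big(\frac{1-t_i^2}{1+t_i^2},\ \frac{2t_i}{1+t_i^2}\Big).$$
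They satisfy $u_{i1}\ge3/5$, and $0\le\langle u_i,u_j\rangle\le1-\Omega(n^{-2})$ for $i\ne j$.

Set $\theta_l(i)=u_{il}$, $v_1(j^\pm)=\pm u_{j1}$ and $v_0(j^\pm)=\mp u_{j0}$, with all other entries zero. Take $W_0=0$ and $N=\lceil\beta^{-2}\rceil$. In (8), use $M_{ji}=(I+\mathsf A)_{ji}/(5u_{j1}u_{i1}^2)$.

The linear term of $S(J^{\pi_1}_P-J^{\pi_0}_P)$ is
$$\sum_{i,j}\langle u_i,u_j\rangle(Z_{ij^+}-Z_{ij^-}).$$
Every feasible $Z$ is a convex combination of matrices $\frac\beta2e_s(e_{s'}-e_{s''})^\top$. The linear term equals $-\beta$ on the matrices $Z^{(i)}=\frac\beta2e_i(e_{i^-}-e_{i^+})^\top$. On all the others it is at least $-\beta+\Omega(\beta/n^2)$.

Suppose that the other matrices have total weight $\rho$. Moving this weight to $Z^{(1)}$ lowers the linear term by $\Omega(\rho\beta/n^2)$, and changes the quadratic terms by $O(\rho\beta^2)$. So for $\beta\ll n^{-2}$, the sum of these terms is minimized at some $Z=\sum_iy_iZ^{(i)}$, where $y$ is a probability vector.

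For such $Z$ we have $Z\Theta_lZ=0$, and the quadratic terms equal $\frac{\nu\beta^2}{10}y^\top(I+\mathsf A)y$. By Proposition A.2,
$$\min_{P\in\mathcal U_1}S\big(J^{\pi_1}_P-J^{\pi_0}_P\big)=-\beta+\frac{\nu\beta^2}{10\alpha}+O(S^4\beta^3).$$
For a suitable inverse-polynomial $\beta$, this determines the independence number $\alpha$. This completes the proof of Theorem 4.1. ∎

## Appendix D: Robust Policy Improvement

**Proof of Lemma 5.2.** Fix $P\in\mathcal U_2$. Write $D,H,v,x$ for the quantities of $\pi$, and use the subscript $0$ for those of $\pi_0$. Let $d$ be the state marginal of $x$. Put
$$u=v-v_0,\qquad\chi=\|x-x_0\|_1,\qquad\tau=\frac1{\eta S}\ge1,\qquad\Lambda=\eta\gamma^2\|\bar u\|_2+\gamma\chi\|\bar v_0\|_2.$$

*Step 1: mixing bounds.* The matrix $\tilde D=(I-\gamma(P^\pi-\eta\mathbf 1\mathbf 1^\top))^{-1}$ is nonnegative, with row sums at most $\tau$. The vectors $Dy$ and $\tilde Dy$ differ by a constant vector. Also,
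$$d^\top=((1-\gamma)\mu+\gamma\eta\mathbf 1)^\top\tilde D\ge\gamma\eta\mathbf 1^\top\tilde D.$$
Therefore
$$\|\overline{Dy}\|_2\le\sqrt S\,\tau\|y\|_\infty,\qquad\gamma\eta\|\overline{Dy}\|_2\le\langle d,|y|\rangle. \tag{10}$$
The same bounds hold for $\pi_0$.

For $y\in\mathbb R^{SA}$, the performance difference identity is
$$(DH-D_0H_0)y=D(H-H_0)Q,\qquad Q=y+\gamma PD_0H_0y.$$
Up to a constant vector, $Q$ equals $y+\gamma(P-\eta\mathbf 1\mathbf 1^\top)\tilde D_0H_0y$. The sup norm of this vector is at most $(1+(1-\eta S)\tau)\|y\|_\infty=\tau\|y\|_\infty$. Moreover, $\sum_sd_s\|\pi(\cdot|s)-\pi_0(\cdot|s)\|_1\le2\chi$. So (10) gives
$$\gamma\big\|\overline{(DH-D_0H_0)y}\big\|_2\le\frac{2\tau\chi}\eta\|y\|_\infty. \tag{11}$$
Let $E\mathbf 1=0$ and $\|E\|_2=1$. Adding and subtracting $x^\top ED_0H_0y$ gives
$$\gamma\big|x^\top EDHy-x_0^\top ED_0H_0y\big|\le\frac{3\tau\chi}\eta\|y\|_\infty. \tag{12}$$

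*Step 2: curvature.* Let dots denote derivatives in the direction $E$. We have $\dot v=\gamma DHEv$ and $\dot x^\top=\gamma x^\top EDH$. Hence
$$\ddot f_\pi=2\gamma^2\big(x^\top EDHEv-x_0^\top ED_0H_0Ev_0\big).$$
Write $v=u+v_0$, and note that $\|Ez\|_\infty\le\|\bar z\|_2$ for every $z$. Apply (10) to the part containing $u$, and (12) with $y=Ev_0$ to the rest. This gives
$$|\ddot f_\pi|\le2\gamma^2\sqrt S\,\tau\|\bar u\|_2+\frac{6\gamma\tau\chi}\eta\|\bar v_0\|_2\le\frac{6\Lambda}{\eta^2\sqrt S}.$$

The bounds (10)–(12) also give
$$\|\dot{\bar v}_0\|_2\le\frac{\|\bar v_0\|_2}\eta,\qquad\|\dot{\bar u}\|_2\le\frac{\|\bar u\|_2+2\tau\chi\|\bar v_0\|_2}\eta,\qquad\|\dot x-\dot x_0\|_1\le\frac{3\tau\chi}\eta.$$
Thus $|\dot\Lambda|\le6\Lambda/\eta^2$ almost everywhere along each segment in $\mathbb B$. By Grönwall's inequality, $\Lambda$ changes over $\mathbb B$ by a factor of at most $e^{12\beta/\eta^2}\le e^{0.12}<7/6$. So, with $\Lambda$ evaluated at any one point,
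$$\Gamma_\pi\le\frac{7\Lambda}{\eta^2\sqrt S}. \tag{13}$$

*Step 3: the first inequality.* Put $a=H\,\mathrm{Adv}_0=(I-\gamma P^\pi)u$. Then
$$\lambda_{\Delta,t}(x)=\frac{7}{\eta^2\sqrt S}\Big(\gamma\langle d,|a-t\mathbf 1|\rangle+\gamma\chi\|\bar v_0\|_2\Big). \tag{14}$$
Since $\bar u=\overline{D(a-t\mathbf 1)}$, the bound (10) shows that the bracket in (14) is at least $\Lambda$. Now use (13).

*Step 4: the second inequality.* The gradient of $f_\pi$ is
$$g=\gamma x\bar u^\top+\gamma(x-x_0)\bar v_0^\top.$$
Let $\rho$ be the sum of the Euclidean norms of its rows, so that $\rho\le\sqrt{SA}\,\|g\|_2$. The rows of $g$ add up to $\gamma\bar u^\top$, which gives $\gamma\|\bar u\|_2\le\rho$. Subtracting $\gamma x\bar u^\top$ from $g$ then gives $\gamma\chi\|\bar v_0\|_2\le2\rho$.

The vector $a$ is within $2\|\bar u\|_2$ of a constant in sup norm, and its mean under $d$ is $f_\pi$. Its mean absolute deviation is at most its standard deviation, and hence at most $2\|\bar u\|_2$. So the bracket in (14) is at most $4\rho+|f_\pi-t|$. Finally, (3) gives $7\beta/(\eta^2\sqrt S)\le0.07/\sqrt{SA}$. ∎

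Taking $t=f_\pi(\Delta)$ in Lemma 5.2 shows that
$$\beta\,\Gamma_\pi\le0.28\,\|\nabla f_\pi(\Delta)\|_2\qquad\text{for all }\Delta\in\mathbb B. \tag{15}$$

**Proof of Theorem 5.1(1).** Fix a stationary $\pi$. If $\nabla f_\pi$ vanishes somewhere on $\mathbb B$, then (15) shows that $f_\pi$ is constant.

Otherwise, a minimizer $\Delta$ lies on the boundary and satisfies $\nabla f_\pi(\Delta)=-\kappa\Delta$. By (15), $\kappa>\Gamma_\pi$. The function $f_\pi+\frac\kappa2(\|\cdot\|_2^2-\beta^2)$ is then strictly convex and is at most $f_\pi$ on $\mathbb B$. At $\Delta$ it has zero gradient and equals $f_\pi$. So the minimizer is unique.

In both cases the adversary's best responses form a convex set. For fixed $P$, every state has positive occupancy under every policy. So the agent's stationary best responses are the policies supported on optimal actions, which also form a convex set.

Both best-response correspondences are nonempty and have closed graphs, by continuity and compactness. Kakutani's theorem gives a saddle point $(\pi^*,P^*)$. In the ordinary MDP $P^*$, the policy $\pi^*$ is also optimal among history-dependent policies. ∎

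**Proof of Lemma 5.3.** Let $t\le f^*$. Put $f=f_{\pi^*}(\Delta)$, $g=\nabla f_{\pi^*}(\Delta)$ and $e=\beta-\|\Delta\|_2$. A step of length $e$ against the gradient stays in $\mathbb B$. So (15) gives
$$t\le f^*\le f-e\|g\|_2+\tfrac12\Gamma_{\pi^*}e^2\le f-0.86\,e\|g\|_2.$$
We have $\frac12(\beta^2-\|\Delta\|_2^2)\le\beta e$ and $e\le0.01$. By Lemma 5.2, the penalty in (4) at the occupancy of $\pi^*$ is at most
$$0.28\,e\|g\|_2+0.07\,e(f-t)\le\tfrac13(f-t).$$
Hence the value of (4) is at least $t$. This remains true if $1/\sqrt S$ and $\|\bar v_0\|_2$ are replaced by rational upper bounds that are at most $3/2$ times larger. We may therefore treat (4) as a rational linear program.

Now let $x$ have value at least $t$, let $\pi$ be its stationary policy, and put $\lambda=\lambda_{\Delta,t}(x)$. By Lemma 5.2, the function $f_\pi-\frac\lambda2(\beta^2-\|\cdot\|_2^2)$ is convex on $\mathbb B$. It is at most $f_\pi$ there, and is at least $t$ at $\Delta$. Its tangent at $\Delta$ is the required $\ell$. ∎

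**Proof of Theorem 5.1(2).** Lemma 5.3 shows that $t_u\ge f^*$ throughout Algorithm 1. Centers outside $\mathbb B$ are cut off by a halfspace containing $\mathbb B$.

Consider a run that ends by setting $t_l=t$. We claim that $\max_i\ell_i\ge t-\delta$ on $\mathbb B$. This is clear if some $\ell_i$ is constant. Otherwise, suppose that the claim fails at a point $\Delta_0$. Since $\ell_i\le f_{\pi_i}\le1$ on $\mathbb B$, every point of
$$(1-\delta/2)\Delta_0+(\delta/2)\mathbb B$$
satisfies $\ell_i<t\le\ell_i(\Delta_i)$ for all $i$. No such point has been cut off, which contradicts the final volume.

By the minimax theorem, some mixture satisfies $\sum_iw_i\ell_i\ge t-\delta$ on $\mathbb B$. The algorithm finds its weights by maximizing, within $\delta$, the concave function
$$w\mapsto\sum_iw_i\ell_i(0)-\beta\Big\|\sum_iw_i\nabla\ell_i\Big\|_2.$$
Since $\ell_i\le f_{\pi_i}$, the stored policy has normalized worst-case improvement at least $t_l-2\delta$. At termination this is at least $f^*-3\delta$. Take $\delta=(1-\gamma)\epsilon/3$.

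There are $O(\log(1/\delta))$ runs. With standard rounding [20], each run has polynomially many centers of polynomial bit length. Each center requires one linear program and a few linear systems, and the final concave maximization also takes polynomial time [20]. ∎
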